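# How Far Spectra Restoration Can Go: Spectrum-Exact Fusion of Orthogonal Adapters in All Schatten Norms with p > 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic fusion of orthogonal adapters tends to pull the eigenvalues of their blocks toward 1. OrthoFuse compensates with a heuristic *spectra restoration* step. We ask what exact restoration costs: how long must a fusion curve be if its rotation angles interpolate those of its endpoints linearly? We consider blocks $B_C,B_S\in\mathrm{SO}(n)$, $n\ge3$, without eigenvalue $-1$. In every Schatten norm with $1<p\le\infty$, the shortest such curve has length $\|B_C-B_S\|_p+\chi$, up to a factor $O(p/(p-1))$ independent of $n$. Here $\chi\in\{0,1\}$ records the sign of a Pfaffian and vanishes near the identity. One explicit curve attains the bound for all these norms at once, including the spectral norm. In the trace norm, and in any other unitarily invariant norm, it is within a factor $O(\log n)$ of optimal. By contrast, exact restoration that only changes the eigenvalues of the geodesic, keeping their order, can lose a factor $\Omega(n^{1-1/p})$.

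## 1. Introduction

OrthoFuse [1] merges a concept adapter and a style adapter without training. Both are Group-and-Shuffle ($\mathcal{GS}$) orthogonal matrices [9], and corresponding blocks are joined by geodesics. Its authors observe that this shrinks the rotation angles and weakens the adapter. To counter the effect, they multiply the angles by approximately $1+4t(1-t)$, a factor chosen by ablation.

This leaves open how well spectra can be restored at all. A curve with exactly the right eigenvalues is easy to write down: interpolate the angles and rotate one eigenbasis into the other. However, nearby matrices can have very different eigenbases, so this curve may be far longer than the geodesic. It may also travel far from both adapters in the spectral norm, which controls the worst-case change of a layer's output.

We show that near the identity the detour is unnecessary. Far from the identity it can be forced, and a single sign accounts for it. Our contributions, for blocks of size $n\ge3$ without eigenvalue $-1$, are as follows:

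- We prove a lower bound on the length of every spectrum-exact curve, in terms of the distance between its endpoints and a Pfaffian sign.
- For every pair of blocks, we construct one curve that meets this bound in all Schatten norms with $p>1$, up to a dimension-free factor $O(p/(p-1))$. No eigenvalue gaps are assumed.
- We show that order-preserving eigenvalue post-processing, the form of restoration used in OrthoFuse, cannot give such a guarantee, even near the identity.

## 2. Related Work

**Orthogonal adapter fusion.** The restoration step of [1] comes with no guarantee on the resulting spectrum. Aliev and Rakhuba [2] justify the block-wise geodesics when the two factors have disjoint off-diagonal supports. These geodesics do not preserve spectra.

**Short paths in matrix sets.** Bhatia [4] and Bhatia and Holbrook [6] use short paths of normal matrices to bound the movement of eigenvalues. Here the movement is prescribed and the path is sought. Intrinsic and Frobenius distances have been compared for rank strata [12] and Stiefel manifolds [14]. The Schatten metrics on unitary orbits in [3] measure the conjugating matrix, whereas we measure the moving matrix itself.

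**Almost commuting and banded unitaries.** The closest earlier work concerns the spectral norm. Bratteli, Elliott, Evans and Kishimoto [7] deform almost commuting unitaries when a $K$-theoretic obstruction vanishes. Gross, Nesme, Vogts and Werner [10] factor a banded unitary with zero net flow into two block-diagonal layers. Our Lemma 3 adapts their idea to real matrices that are banded only up to a trace-norm error, which lets us combine many scales. Splitting a matrix by the size of its singular values is a standard device of real interpolation [15]. Pfaffian signs occur as obstructions in [11, 13].

## 3. Preliminaries

### 3.1. $\mathcal{GS}$-orthogonal adapters

An adapter has the form $A=P^\top LPR$, where $P$ is a fixed permutation matrix and $L,R$ are block-diagonal. Each $n\times n$ block is a Cayley transform $B=(I-K)^{-1}(I+K)$ with $K^\top=-K$. The blocks therefore range over
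$$\mathcal C_n=\{B\in\mathrm{SO}(n):\ -1\text{ is not an eigenvalue of }B\}.$$
Throughout, $n\ge3$ and $m=\lfloor n/2\rfloor$.

### 3.2. Angles and exact curves

For $\theta\in\mathbb R^m$, let $\Lambda(\theta)$ be block-diagonal with blocks $\theta_j\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, followed by a zero if $n$ is odd. Put $D(\theta)=e^{\Lambda(\theta)}$. Every $B\in\mathcal C_n$ equals $QD(\theta)Q^\top$ for some $Q\in\mathrm{SO}(n)$ and a unique *angle vector* $\theta=\theta(B)$ with
$$\pi>\theta_1\ge\dots\ge\theta_{m-1}\ge|\theta_m|,\qquad \theta_m\ge0\ \text{ if $n$ is odd}.$$
For even $n$, the sign of $\theta_m$ distinguishes the two conjugacy classes that can share a spectrum.

**Definition 3.1.** Let $B_C,B_S\in\mathcal C_n$ have angle vectors $\alpha,\beta$. A continuous curve $B:[0,1]\to\mathcal C_n$ from $B_C$ to $B_S$ is *exact* if
$$\theta(B(t))=(1-t)\alpha+t\beta\quad\text{for all }t.\tag{1}$$

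In particular, an exact curve has constant spectrum when $\alpha=\beta$.

### 3.3. Norms

Let $s_1(X)\ge s_2(X)\ge\cdots$ be the singular values of $X$. We write $\|X\|_p$ for their $\ell^p$ norm, so $p=1,2,\infty$ give the trace, Frobenius and spectral norms. The Ky Fan norms are $\|X\|_{(j)}=s_1(X)+\dots+s_j(X)$.

An unadorned $\|\cdot\|$ is any unitarily invariant norm, normalized to equal $1$ on rank-one projections. If $\|X\|_{(j)}\le\|Y\|_{(j)}$ for all $j$, then $\|X\|\le\|Y\|$ (Fan dominance [5]). The length of a curve is the supremum of the lengths of inscribed polygons. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 4. Method

Fix $B_C,B_S\in\mathcal C_n$ and put $\Delta=B_C-B_S$. For $B,B'\in\mathcal C_n$ with Cayley parameters $K,K'$, define
$$\omega(B,B')=\operatorname{Pf}\begin{pmatrix}K&I\\-I&-K'\end{pmatrix}\Big/\operatorname{Pf}\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$
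Set $\chi=1$ if $\omega(B_C,B_S)<0$, and $\chi=0$ otherwise.

**Theorem 1.** Every continuous curve in $\mathcal C_n$ from $B_C$ to $B_S$ has length at least $\max\{\|\Delta\|,2\chi\}$. If $\alpha_1+\beta_1\le\pi$, then $\chi=0$.

*Proof.* See Appendix A. ∎

The second term can dominate. Take $B_C=D(\varphi,0,\dots,0)$ and $B_S=B_C^\top$ with $\pi/2<\varphi<\pi$. Then $\omega=1-\tan^2(\varphi/2)<0$, while $\|\Delta\|_\infty=2\sin\varphi$ can be arbitrarily small.

Our main result is the matching construction.

**Theorem 2.** For every $n\ge3$ and all $B_C,B_S\in\mathcal C_n$, there is a smooth exact curve such that
$$\|\dot B(t)\|_{(j)}\le C\sum_{l=1}^{j}\frac{\|\Delta\|_{(l)}+\chi}{l}\qquad(1\le j\le n,\ 0\le t\le1).\tag{2}$$
In particular, this one curve satisfies
$$\|\dot B(t)\|_p\le C\,\frac p{p-1}\,(\|\Delta\|_p+\chi)\qquad(1<p\le\infty),\tag{3}$$
where $p/(p-1)=1$ for $p=\infty$. In every unitarily invariant norm it satisfies $\|\dot B(t)\|\le C(1+\ln n)(\|\Delta\|+\chi)$.

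*Proof.* See Appendices B–D. ∎

Let $\ell_p$ be the infimum of the Schatten $p$-lengths of exact curves. For every pair in $\mathcal C_n$ and every $p>1$, the two theorems give
$$\tfrac23\,(\|\Delta\|_p+\chi)\ \le\ \ell_p\ \le\ C\,\frac p{p-1}\,(\|\Delta\|_p+\chi).$$

Some constant loss is unavoidable even near the identity. Let $n$ be odd and $B_S=B_C^\top$. Along an exact curve, the skew-symmetric part of $B(t)$ travels between antipodal points of a Frobenius sphere. Hence $\ell_2\ge\frac\pi2\|\Delta\|_2$.

The upper bound passes to whole adapters.

**Corollary 1.** Let $A_C=P^\top L_CPR_C$ and $A_S=P^\top L_SPR_S$ have blocks of size $n\ge3$ with all angles at most $\pi/2$. They are joined by a curve of $\mathcal{GS}$ adapters whose blocks follow exact curves and which satisfies, for all $1<p\le\infty$,
$$\|\dot A(t)\|_p\le C\tfrac p{p-1}\big(\|L_C-L_S\|_p+\|R_C-R_S\|_p\big).$$
Suppose also that all angles are at most $\pi/4$, and that each block of $P^\top LP$ shares at most one coordinate with each block of $R$. Then $\|\dot A(t)\|_p\le C\frac p{p-1}\|A_C-A_S\|_p$.

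*Proof.* See Appendix E. ∎

### 4.1. The Construction

**Goal.** Write $B_C=Q_CD(\alpha)Q_C^\top$ and $B_S=Q_SD(\beta)Q_S^\top$ with $Q_C,Q_S\in\mathrm{SO}(n)$. Put
$$U=Q_C^\top Q_S,\qquad D_t=D((1-t)\alpha+t\beta),\qquad D=D_{1/2}.\tag{4}$$
Any path $W(t)$ in $\mathrm{SO}(n)$ from $I$ to $U$ gives the exact curve $Q_CW(t)D_tW(t)^\top Q_C^\top$. We need its generator $W^\top\dot W$ to have a small commutator with $D_t$.

**Algorithm.**

1. **Truncation.** For $O(\log n)$ dyadic thresholds $h$, clip the rotation $D^\top UDU^\top$ at angle $h$. Use the result to approximate $U$ by an orthogonal matrix that commutes with $D$ up to $O(h)$.
2. **Factorization.** Write each quotient of consecutive approximants as three exponentials and at most two coordinate reflections.
3. **Simultaneous rotation.** Run all the exponentials over the same time interval. If the reflections do not cancel, add one half-turn.

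Apart from the decompositions and products in these $O(\log n)$ rounds, no computation or training is needed.

## 5. Comparison with Eigenvalue Post-processing

Let $G(t)=B_C\exp(t\log(B_C^\top B_S))$ be the geodesic. Call $\widetilde B(t)$ a *post-processing* of $G$ if it keeps the invariant planes and their order. That is, for each $t$ there is $Q\in\mathrm{SO}(n)$ with
$$G(t)=QD(\theta(G(t)))Q^\top,\qquad \widetilde B(t)=QD(\theta(\widetilde B(t)))Q^\top.$$
Near the identity, both the eigenvalue rotation of [1] and its Cayley approximation have this form. We do not require $\widetilde B$ to be continuous.

**Proposition 1.** Let $n\ge6$. Every neighborhood of $(I,I)$ contains a nonempty open set of pairs on which every post-processing satisfying (1) has Schatten $p$-length at least
$$\tfrac14\lfloor n/6\rfloor\,n^{-1/p}\,\|\Delta\|_p\qquad(1\le p\le\infty).$$

*Proof.* See Appendix E. ∎

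For the same pairs, Theorem 2 gives spectral length $O(\|\Delta\|_\infty)$, which is smaller by a factor of order $n$.

## 6. Conclusion

Near the identity, spectra can be restored exactly at a dimension-free cost in every Schatten norm with $p>1$. On the whole Cayley domain, the only further cost is an additive term determined by a Pfaffian sign. Reaching this limit requires choosing the invariant planes along the curve, since those of the geodesic do not always suffice.

---

# Supplementary Material

## A. Angles and the Pfaffian

Every $X\in\mathrm{SO}(n)$ has a real skew-symmetric logarithm with $s_j(\log X)\le\frac\pi2s_j(X-I)$ for all $j$. We always use such a logarithm.

**Proof of Theorem 1.** The square of a Pfaffian is the determinant, so $\omega(B,B')^2=\det(I-KK')$. Also,
$$B+B'=2(I-K)^{-1}(I-KK')(I-K')^{-1}.$$
Thus $\omega$ vanishes exactly when $B+B'$ is singular, that is,
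$$\omega(B,B')=0\iff\|B-B'\|_\infty=2.\tag{5}$$
The function $\omega$ is invariant under simultaneous orthogonal conjugation. For $\theta,\theta'\in(-\pi,\pi)^m$,
$$\omega(D(\theta),D(\theta'))=\prod_j\Big(1+\tan\frac{\theta_j}2\tan\frac{\theta'_j}2\Big).\tag{6}$$
Indeed, both sides are polynomials in the tangents with the same square and the same value at zero. In particular, $\omega(B,B)>0$.

If $\chi=1$, then $\omega(B_C,B(t))$ vanishes somewhere on any curve from $B_C$ to $B_S$. By (5), the curve has length at least $2$. The bound $\|\Delta\|$ is the triangle inequality.

If $\alpha_1+\beta_1\le\pi$, the Cayley parameters of the endpoints satisfy $\|K\|_\infty\|K'\|_\infty\le1$. Then $\det(I-sKK')\ne0$ for $0\le s<1$. Since $\omega=1$ when $K=0$, continuity gives $\omega(B_C,B_S)\ge0$. ∎

For $B\in\mathrm{SO}(n)$, let $\vartheta(B)\in[0,\pi]^m$ list its unsigned angles in decreasing order. The next lemma follows the path argument of [4].

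**Lemma 1.** For $B,B'\in\mathrm{SO}(n)$, we have $\|\Lambda(\vartheta(B)-\vartheta(B'))\|\le\frac\pi2\|B-B'\|$.

*Proof.* Let $\Theta=\log(B^\top B')$. By Rellich's theorem, $Be^{t\Theta}$ has analytic eigenvalues $e^{i\phi_x(t)}$ and an analytic orthonormal eigenbasis. The numbers $i\dot\phi_x$ are the diagonal entries of $\Theta$ in that basis, so $\|\operatorname{diag}\dot\phi\|\le\|\Theta\|$. The decreasing arrangement of the distances from $\phi_x$ to $2\pi\mathbb Z$ is Lipschitz in $t$. Almost everywhere, its derivative is a signed permutation of $\dot\phi$. Integrate. ∎

**Lemma 2.** $\|\Lambda(\alpha-\beta)\|_{(j)}\le C(\|\Delta\|_{(j)}+\chi)$ for all $j$.

*Proof.* If $\alpha_m\beta_m\ge0$, apply Lemma 1. Otherwise $n$ is even, and by Lemma 1 it suffices to prove $|\alpha_m|\le C(\|\Delta\|_\infty+\chi)$. This is clear unless $2\sin(|\alpha_m|/2)>\|\Delta\|_\infty$. We show that $\chi=1$ in that case.

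The smallest singular value of $B_C-I$ is $2\sin(|\alpha_m|/2)$. The geodesic from $B_C$ to $B_S$ stays within $\|\Delta\|_\infty<2$ of $B_C$, so it never has eigenvalue $1$. Applying (5) to its negative gives $\omega(-B_C,-B_S)>0$.

The Cayley parameter of $-B$ is $K^{-1}$. For invertible $K,K'$,
$$\omega(B,B')=\operatorname{Pf}K\,\operatorname{Pf}K'\;\omega(-B,-B'),$$
because these rational functions have equal squares and are both positive at $K=K'$. For our endpoints, $\operatorname{Pf}K\operatorname{Pf}K'$ has the sign of $\alpha_m\beta_m$. Hence $\omega(B_C,B_S)<0$. ∎

## B. Approximation by Two Layers

Fix $D=D(\gamma)$ as in (4), with $\gamma=(\alpha+\beta)/2$. For an integer $N\ge1$ and $p\in\{1,\infty\}$, define
$$\|X\|_{p,N}=\|X\|_p+N\|[D,X]\|_p.$$
These norms are invariant under transposition. By the Leibniz rule, both $\|XY\|_{p,N}$ and $\|YX\|_{p,N}$ are at most $\|X\|_{\infty,N}\|Y\|_{p,N}$.

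Matrix entries below refer to the common complex eigenbasis of the matrices $D(\theta)$. In this basis, $D$ has entries $e^{i\phi_x}$ with $|\phi_x|<\pi$. Distances between indices are distances between these points along the circle.

### B.1. Cells and windows

Put $u=\pi/N$ and let $j$ range over $\mathbb Z/2N$.

- The *cell* $E_j$ is the spectral projection of $D$ for the arc of length $u$ centered at $ju$.
- The *window* $F_j$ is the spectral projection for the arc from $ju$ to $(j+1)u$.

A common endpoint belongs to the arc nearer to angle $0$. Among the windows, angle $0$ itself forms an extra window $F_*$. Complex conjugation exchanges $E_j$ with $E_{-j}$, and $F_j$ with $F_{-1-j}$. Only $E_0$, $E_N$ and $F_*$ are paired with themselves. We make conjugate choices on paired blocks and real choices on these three, so the resulting matrices are real.

Call $X$ *tridiagonal* if $E_iXE_j=0$ unless $i-j\in\{-1,0,1\}$ modulo $2N$. For such $X$, the norm $\|X\|_p$ is within a factor $3$ of the $\ell^p$ norm of the numbers $\|E_iXE_j\|_p$. On two adjacent cells, $D$ is within $C/N$ of a scalar. Therefore
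$$\|X\|_{p,N}\le C\|X\|_p\qquad\text{for tridiagonal }X.\tag{7}$$

### B.2. Smoothing

Put $a=u/10$ and $\psi(\phi)=(1-2|\phi|/a)_+$. Normalize $\psi*\psi$ to equal $1$ at zero, and let $c_l$ be its Fourier coefficients. They are nonnegative, with $\sum c_l=1$ and $\sum l^2c_l=12/a^2$. Define
$$J_NX=\sum_lc_lD^lXD^{-l}.$$
The entries of $J_NX$ vanish at distance at least $a$, so it is tridiagonal. The map $J_N$ preserves reality and skew-symmetry, and increases neither $\|X\|_p$ nor $\|[D,X]\|_p$. Since $\sum|l|c_l\le CN$,
$$\|X-J_NX\|_p\le CN\|[D,X]\|_p.\tag{8}$$

### B.3. The approximation lemma

**Lemma 3.** For every $O\in\mathrm O(n)$ and $N\ge1$, there are $Y,Z\in\mathrm O(n)$ such that $Y$ preserves each window and is the identity on $F_*$, $Z$ preserves each cell, and
$$\|O-YZ\|_{p,N}\le CN\|[D,O]\|_p\quad(p=1,\infty),\qquad \|Y-I\|_1\le C\|O-I\|_{1,N}.$$

*Proof.* Put $\varepsilon_p=N\|[D,O]\|_p$. Write $X\approx X'$ if $\|X-X'\|_p\le C\varepsilon_p$ for both values of $p$. The contraction $T=J_NO$ satisfies $T\approx O$. Let
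$$\Sigma=\sum_j(-1)^jE_j,\qquad H=T\Sigma T^\top.$$

*Step 1: localization.* Let $x,y$ lie in different windows, and suppose that $T_{xz}\overline{T_{yz}}\ne0$ for some $z$. Then $x$ is within $2a$ of a point $ju$, and every such $z$ is within $3a$ of that point. So $x$ and all these $z$ lie in cell $j$. Consequently, $H_{xy}=\Sigma_{xx}(TT^\top)_{xy}$ whenever $x,y$ lie in different windows.

With $\mathcal PX=\sum_FFXF$, summed over all windows, this says
$$H-\mathcal PH=\Sigma\,(\mathrm{id}-\mathcal P)(TT^\top-I)\approx0.$$
Thus the symmetric contraction $H'=\mathcal PH$ satisfies $H'\approx O\Sigma O^\top$, and so $H'^2\approx I$. Put $\Sigma'=\operatorname{sgn}H'$, with $\operatorname{sgn}0=1$. Since $1-|s|\le1-s^2$ on $[-1,1]$, we get $\Sigma'\approx O\Sigma O^\top$.

In each window $F$, flip $\frac12|\operatorname{tr}F(\Sigma'-\Sigma)|$ eigenvalues of $\Sigma'$ to obtain an involution $\Sigma''$ with the same signature there as $\Sigma$. Steps 2 and 3 show that $\Sigma''\approx\Sigma'$.

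*Step 2: the trace norm.* We have
$$\|\Sigma''-\Sigma'\|_1=\sum_F|\operatorname{tr}F(\Sigma'-\Sigma)|\le C\varepsilon_1+\sum_F|\operatorname{tr}F(O\Sigma O^\top-\Sigma)|.$$
Fix a smooth $2\pi$-periodic function $f$ with $|f|\le1$ that equals $(-1)^j$ within $\pi/10$ of $j\pi$. Let
$$\Gamma=\operatorname{diag}f(N\phi_x)=\sum_l\hat f_lD^{lN}.$$
Then $\|O\Gamma O^\top-\Gamma\|_1\le\varepsilon_1\sum|l\hat f_l|\le C\varepsilon_1$. So $\Gamma$ contributes at most $C\varepsilon_1$ to the sum over windows.

The diagonal remainder $g=\Sigma-\Gamma$ is bounded by $2$ and vanishes within $a$ of every window endpoint. Since $O$ is unitary,
$$\operatorname{tr}F(OgO^\top-g)=\sum_{x,y}|O_{xy}|^2g_{yy}(F_{xx}-F_{yy}).$$
In a nonzero term, $x$ and $y$ are at distance at least $a$, so $T_{xy}=0$. Each pair $(x,y)$ contributes to at most two windows. The total contribution of $g$ is therefore at most
$$4\|O-T\|_2^2\le8\|O-T\|_1\le C\varepsilon_1.$$

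*Step 3: the spectral norm.* Since $\|\Sigma''-\Sigma'\|_\infty\le2$, it suffices to show that nothing is flipped when $\varepsilon_\infty$ is below a small constant. Let $\widehat E_j=F_{j-1}+F_j$, with $F_*$ added when $j=0$. The projections
$$\Pi_j=\widehat E_j\,\frac{I+(-1)^j\Sigma'}2$$
are mutually orthogonal. The same formula with $\Sigma$ in place of $\Sigma'$ gives $E_j$.

We have $TE_j=\widehat E_jTE_j$ and $\Sigma'T\approx T\Sigma$. Hence $\|\Pi_jTE_j-OE_j\|_\infty<1$, which implies $\operatorname{rank}\Pi_j\ge\operatorname{rank}E_j$. The ranks on the right sum to $n$, so equality holds for every $j$ and $\sum\Pi_j=I$. In particular, $\Sigma'=I$ on $F_*$.

Put $d_j=\operatorname{tr}F_j(\Sigma'-\Sigma)$. Equality of ranks gives $d_{j-1}+d_j=0$, and complex conjugation gives $d_{-1}=d_0$. All $d_j$ therefore vanish.

*Step 4: the layers.* Two orthogonal projections $\Pi,\Pi'$ of equal rank are conjugate by a unitary within $\sqrt2\|\Pi-\Pi'\|_1$ of $I$ in trace norm, namely the rotation through their principal angles [8]. Applying this in each window gives $Y$ with $Y\Sigma Y^\top=\Sigma''$ and
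$$\|Y-I\|_1\le C\|\Sigma''-\Sigma\|_1\le C(\varepsilon_1+\|O-I\|_1).$$

The matrix $X=Y^\top T$ is tridiagonal and satisfies $\Sigma X\approx X\Sigma$. Hence $X_0=\frac12(X+\Sigma X\Sigma)$ preserves each cell, and $X_0\approx Y^\top O$. Let $Z$ be an orthogonal polar factor of $X_0$, chosen cell by cell. Since $X_0^\top X_0\approx I$, we have $Z\approx X_0$. Thus $YZ\approx O\approx T$.

Finally, $YZ-T$ is tridiagonal. By (7) and (8), both $\|YZ-T\|_{p,N}$ and $\|O-T\|_{p,N}$ are at most $C\varepsilon_p$. ∎

## C. Factorization by Scales

Let $\rho_-$ be the reflection of the first coordinate and $\rho_+$ that of the last. Conjugating $D(\theta)$ by $\rho_-$ changes the sign of $\theta_1$. Conjugating by $\rho_+$ changes the sign of $\theta_m$ for even $n$, and does nothing for odd $n$.

**Lemma 4 (one scale).** Let $V\in\mathrm O(n)$ satisfy $N\|[D,V]\|_\infty\le b$. Then $V=\rho\,e^{\Omega_1}e^{\Omega_2}e^{\Omega_3}$, where $\rho\in\{I,\rho_+,\rho_-,\rho_+\rho_-\}$ and the $\Omega_i$ are real and skew-symmetric with
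$$\|\Omega_i\|_{\infty,N}\le C_b,\qquad\|\Omega_i\|_{1,N}\le C_b(1+\|V-I\|_{1,N}).$$
The factor $\rho_\pm$ occurs only if $D$ has an eigenvalue within $C_b/N$ of $\pm1$. In particular, $\|[D,\rho]\|_\infty\le C_b/N$. The constants depend only on $b$.

*Proof.* Let $q$ be a sufficiently large integer depending only on $b$. If $N<q$, choose $\rho\in\{I,\rho_+\}$ with $\det(\rho V)=1$, and take $\Omega_1=\log(\rho V)$, $\Omega_2=\Omega_3=0$.

Otherwise put $N'=\lfloor N/q\rfloor$. The norms indexed by $N$ and $N'$ are equivalent within a factor $2q$. Apply Lemma 3 to $V$ with $N'$, and put $X=(YZ)^\top V-I$. Then $\|X\|_\infty\le\frac12$ by the choice of $q$, and $\|X\|_{p,N}\le C_bN\|[D,V]\|_p$. The power series for $\Omega_3=\log(I+X)$ and the Leibniz rule give $\|\Omega_3\|_{p,N}\le2\|X\|_{p,N}$.

Lemma 3 also bounds $\|Y-I\|_1$ and $\|Z-I\|_1$ by $C\|V-I\|_{1,N}$. The matrix $Y$ has a real logarithm preserving each window.

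Include $\rho_+$ in $\rho$ if $Z$ has determinant $-1$ on $E_0$, and include $\rho_-$ if it has determinant $-1$ on $E_{N'}$. In either case the cell is nonzero, so by the ordering of the angles it contains the reflected coordinate. Now $\rho Z$ has a real logarithm preserving each cell.

Both logarithms are tridiagonal, so (7) bounds their norms. Take $\Omega_1=\rho(\log Y)\rho$ and $\Omega_2=\log(\rho Z)$. ∎

**Lemma 5 (truncation).** Let $\Theta=\log(D^\top UDU^\top)$. For every $N\ge1$, there is $U^{(N)}\in\mathrm O(n)$ with
$$\|U^{(N)}\|_{\infty,N}\le C,\qquad\|U-U^{(N)}\|_{1,N}\le CN\sum_i\big(s_i(\Theta)-1/N\big)_+.$$

*Proof.* Denote the sum by $\tau$. Obtain $\Theta'$ from $\Theta$ by clipping its singular values at $1/N$, and put $M=De^{\Theta'}\in\mathrm{SO}(n)$. Then
$$\|M-D\|_\infty\le1/N,\qquad\|M-UDU^\top\|_1\le\tau.$$
Write $M=QD(\theta')Q^\top$ with $Q\in\mathrm O(n)$ and ordered angles $\theta'$. Since $Q$ may have determinant $-1$, we can arrange $\theta'_m\gamma_m\ge0$. Apply Lemma 1 to $(M,D)$ in the spectral norm and to $(M,UDU^\top)$ in the trace norm. This gives
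$$\|M-QDQ^\top\|_\infty\le C/N,\qquad\|M-QDQ^\top\|_1\le C\tau.$$
Consequently, $\|Q\|_{\infty,N}\le C$ and $\|[D,Q^\top U]\|_1\le C\tau$.

Apply Lemma 3 to $O=Q^\top U$ and put $U^{(N)}=QYZ$. The first bound follows from (7), as $YZ$ is tridiagonal. The second follows from $U-U^{(N)}=Q(O-YZ)$. ∎

## D. Proof of Theorem 2

Assume $\Delta\ne0$. Put $\sigma_1=C_0(s_1(\Delta)+\chi)$ and $\sigma_i=C_0s_i(\Delta)$ for $i\ge2$, where $C_0\ge1$ is an absolute constant. Note that $\sigma_1\le3C_0$. Define
$$\bar\sigma_j=\frac1j\sum_{i\le j}\sigma_i,\qquad\tau(h)=\sum_i(\sigma_i-h)_+.$$

In every unitarily invariant norm, $\|D_t-D\|\le\frac12\|\Lambda(\alpha-\beta)\|$ and $\|[D,U]\|\le\|\Delta\|+\|\Lambda(\alpha-\beta)\|$. By Lemma 2, we can choose $C_0$ so that each $X\in\{\Theta,\ \dot D_t,\ D_t-D\}$ satisfies
$$\|X\|_{(j)}\le j\bar\sigma_j\ \text{ for all }j,\qquad\text{and hence}\qquad\sum_i(s_i(X)-h)_+\le\tau(h).\tag{9}$$

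### D.1. The curve

Put $N_0=\lceil1/\sigma_1\rceil$, $N_k=2^kN_0$, $h_k=1/N_k$ and $\kappa=\lceil\log_2n\rceil$. Let $U_0=U$, and let $U_k=U^{(N_k)}$ be given by Lemma 5 for $1\le k\le\kappa$. Then
$$U=V_0V_1\cdots V_\kappa,\qquad V_k=U_kU_{k+1}^\top\ \ (k<\kappa),\qquad V_\kappa=U_\kappa.$$
All factors satisfy $\|V_k\|_{\infty,N_k}\le C$. For $k<\kappa$, Lemma 5 and (9) give $\|V_k-I\|_{1,N_k}\le CN_k\tau(h_k/2)$. For the last factor, $\|V_\kappa-I\|_{1,N_\kappa}\le Cn\le CN_\kappa h_0$.

Apply Lemma 4 to each $V_k$ and move all reflections to the left. This conjugates the generators at scale $k$ by a product of reflections from finer scales. The commutator of that product with $D$ has spectral norm at most $C\sum_{k'>k}h_{k'}\le Ch_k$, so the bounds of Lemma 4 persist. We obtain
$$U=\rho\,W(1),\qquad W(t)=e^{t\Omega_1}\cdots e^{t\Omega_{3\kappa+3}},$$
with generators ordered from coarse to fine. Since $\det U=1$, either $\rho=I$ or $\rho=\rho_+\rho_-$.

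Let $W_l$ be the product of the factors to the right of the $l$-th one. Then $W^\top\dot W=\sum_lX_l$, where $X_l=W_l^\top\Omega_lW_l$. If $\Omega_l$ has scale $k$, the inequality $\|[D,e^{t\Omega}]\|_\infty\le\|[D,\Omega]\|_\infty$ and another geometric sum give $\|W_l\|_{\infty,N_k}\le C$. So each of the three terms $X=X_l$ at scale $k$ satisfies
$$\|X\|_{\infty,N_k}\le C,\qquad h_k\|X\|_{1,N_k}\le Ce_k,\tag{10}$$
where $e_k=\tau(h_k/2)+h_k$ for $k<\kappa$ and $e_\kappa=h_0$.

Define
$$\widehat B(t)=Q_C\,\rho\,W(t)D_tW(t)^\top\rho\,Q_C^\top.$$
This curve satisfies (1) and ends at $B_S$. Its velocity is orthogonally conjugate to $\dot D_t+\sum_l[X_l,D_t]$.

### D.2. Moving eigenvalues

We need a version of (7) for $D_t$. If $X$ is real, skew-symmetric and tridiagonal at parameter $N$, then
$$\|[D_t,X]\|_\infty\le C\|X\|_\infty/N.\tag{11}$$

Consider two eigenvalues of $D_t$. The difference $\delta(t)$ of their arguments is affine and lies in $(-2\pi,2\pi)$. It does not change sign, except possibly for the pair in the last plane when $n$ is even. For every other pair, the distance $2|\sin(\delta(t)/2)|$ is nonnegative and concave on $[0,1]$. It is therefore at most twice its value at $t=\frac12$.

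It follows that $D_t$ is within $C/N$ of a scalar on any two adjacent cells, unless together they contain exactly the exceptional pair. In that case the compression of $X$ is a real skew-symmetric $2\times2$ matrix, which commutes with $D_t$ on that plane. This bounds every block of $[D_t,X]$ and proves (11).

### D.3. The speed

Fix $j$ and put $\mu=2\bar\sigma_j$. Let $X$ be a term at scale $k$.

*Fine scales: $h_k\le\mu$.* Put $N'=\lceil(h_k\mu)^{-1/2}\rceil\le C(h_k\mu)^{-1/2}$ and $T=J_{N'}X$. Write
$$[X,D_t]=[X,D]+[T,D_t-D]+[X-T,D_t-D].$$
By (8)–(11),
$$\|[X,D_t]\|_{(j)}\le Cj\Big(h_k+\frac1{N'}+N'h_k\mu\Big)\le Cj\sqrt{h_k\mu}.$$
The sum over these scales is at most $Cj\bar\sigma_j$.

*Coarse scales: $h_k>\mu$.* By (9), $D_t-D$ is the sum of a matrix of spectral norm at most $h_k$ and a matrix of trace norm at most $\tau(h_k)$. With (10), this gives
$$\|[X,D_t]\|_1\le C(e_k+\tau(h_k)).$$
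Here $h_k/2>\bar\sigma_j\ge\sigma_j$, so only indices $i\le j$ contribute to $\tau(h_k/2)$. Since $\sigma_i\le j\bar\sigma_j/i$, index $i$ contributes at no more than $1+\log_2(j/i)$ of these scales. As $h_0\le\sigma_1$, the sum over coarse scales is at most
$$C\sum_{i\le j}\sigma_i\big(1+\ln(j/i)\big)\le C\sum_{l\le j}\bar\sigma_l.$$

Adding $\|\dot D_t\|_{(j)}\le j\bar\sigma_j$ shows that $\widehat B$ satisfies (2).

### D.4. The remaining reflection

If $\rho=I$, then $\widehat B(0)=B_C$ and we take $B=\widehat B$. Suppose that $\rho=\rho_+\rho_-$. We claim that $\sigma_1\ge c$.

Assume instead that $\sigma_1$ is below a sufficiently small constant. Then $\chi=0$. Both reflections were used, so by Lemma 4, $D$ has eigenvalues within $C\sigma_1$ of both $1$ and $-1$. By (9), so does $D(\alpha)$. Thus $\alpha_1>\pi/2$, and $|\alpha_m|<\pi/2$ if $n$ is even. Formula (6) then has exactly one negative factor in
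$$\omega(B_C,\widehat B(0))=\omega\big(D(\alpha),\rho D(\alpha)\rho\big)<0.$$
The curve $\widehat B$ ends at $B_S$ and has spectral length at most $C\sigma_1$. It therefore stays at distance less than $2$ from $B_C$. By (5), $\omega(B_C,B_S)<0$, which contradicts $\chi=0$. This proves the claim.

Write $\rho=e^{\Omega_0}$, where $\Omega_0$ generates a half-turn in the plane of the first and last coordinates. In the definition of $\widehat B$, replace the left $\rho$ by $e^{t\Omega_0}$ and the right $\rho$ by $e^{-t\Omega_0}$. The result is an exact curve from $B_C$ to $B_S$. Each Ky Fan norm of the velocity increases by at most $2\|\Omega_0\|_1=4\pi\le C\sigma_1$. This proves (2).

Finally, Fan dominance gives $\|\dot B(t)\|\le C\|\operatorname{diag}\bar\sigma\|$. Hardy's inequality $\|\bar\sigma\|_{\ell^p}\le\frac p{p-1}\|\sigma\|_{\ell^p}$ yields (3). The inequality $\sum_{l\le j}\bar\sigma_l\le(1+\ln n)\sum_{i\le j}\sigma_i$ yields the last assertion. ∎

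## E. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** By Theorem 1, $\chi=0$ for every pair of blocks. Apply (3) to all blocks and use $\|\dot A\|_p\le\|\dot L\|_p+\|\dot R\|_p$.

For the second claim, put $X=P^\top L_S^\top L_CP$ and $Y=R_SR_C^\top$, so that $\|A_C-A_S\|_p=\|X-Y\|_p$. Let $Y_0$ be the diagonal part of $Y$ in the standard basis. Deleting the entries outside the blocks of $X$ does not increase the norm. By the overlap assumption, $\|X-Y_0\|_p\le\|X-Y\|_p$.

The vectors $R_S^\top e_i$ and $R_C^\top e_i$ make angles at most $\pi/4$ with $e_i$, so $Y_0$ is positive semidefinite. By the Fan–Hoffman theorem [5], $I$ is a nearest orthogonal matrix to $Y_0$ in every unitarily invariant norm. Hence
$$\|L_C-L_S\|_p=\|X-I\|_p\le2\|X-Y_0\|_p\le2\|A_C-A_S\|_p.$$
The same argument applies to $R_C-R_S$. ∎

**Proof of Proposition 1.** Let $q=\lfloor n/6\rfloor$, choose distinct $x_1,\dots,x_q\in[\frac13,\frac23]$, and let $\varepsilon>0$ be small. On the $i$-th triple of coordinate planes, give $B_C$ and $B_S$ the respective angles
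$$\varepsilon\,(2i,\ 2i+x_i,\ 2i+1)\qquad\text{and}\qquad\varepsilon\,(2i+x_i,\ 2i+1,\ 2i).$$
Both matrices fix the remaining coordinates. They have the same angle vector, and $\|\Delta\|_p\le n^{1/p}\varepsilon$.

Along the geodesic, the angle in each plane is affine in $t$. The second and third angles of triple $i$ cross at $t_i=(1-x_i)/(2-x_i)$, and these times are distinct. A post-processing satisfying (1) must give the third plane the angle $\varepsilon(2i+1)$ just before $t_i$, and $\varepsilon(2i+x_i)$ just after it.

Choose disjoint short intervals around the $t_i$, at whose endpoints the $3q$ nonzero angles of $G$ are distinct. Across each interval, $\widetilde B$ changes by at least $2\sin(\varepsilon/6)>0.3\,\varepsilon$ in spectral norm.

At these finitely many times, the relevant planes and all prescribed angles depend continuously on $(B_C,B_S)$. The remaining prescribed angles stay near zero under small perturbations. So on a neighborhood of this pair, the spectral length is at least $\frac q4\|\Delta\|_\infty$. The claim follows from $\|X\|_\infty\le\|X\|_p\le n^{1/p}\|X\|_\infty$. ∎

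## F. Limitations

We do not know whether the factor $p/(p-1)$ as $p\to1$, or the factor $\log n$ in the trace norm, is necessary. The absolute constant is not optimized, and Proposition 1 is a worst-case statement. As in [1], the restored spectra are those of the blocks, not of the assembled adapter. We make no claim about the quality of generated images.
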